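# EFFICIENT ADAPTIVE PEAK ESTIMATION FOR BELL-SHAPED CURVES

Claude

*Autonomous unpublished manuscript*

A curve is bell-shaped if its $k$th derivative changes sign exactly $k$ times for every $k$. For an integrable bell-shaped curve observed on the real line in Gaussian white noise of known level, we find the exact local asymptotic minimax risk for joint estimation of location and size of the peak. The result holds for bounded bowl-shaped losses, on slowly shrinking $L^1$ neighborhoods of any curve whose log Fourier transform, centered at the peak, is regularly varying with positive index. The bound corresponds to two independent normal variables, with variances within logarithmic factors of the parametric order and with constants given by an equilibrium problem. A single bias-corrected kernel estimator with data-driven bandwidth attains the bound at all such curves. At a Lorentzian peak, the efficient variance for the size is asymptotically at most $2/\pi$ times the mean squared error of any uncorrected kernel estimator whose kernel has Fourier transform between 0 and 1.

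*AMS subject classifications.* 62G05, 62G15, 62G20.

*Key words and phrases.* Size and location of peaks, efficiency, choice of bandwidths, bell-shaped function, local asymptotic minimax bound, equilibrium potential.

**1. Introduction.** A measured curve with one peak is often summarized by two numbers, the location and the size of that peak. Müller (1989) showed that kernel estimates of these numbers have the same joint normal limit with consistently estimated bandwidths as with the optimal ones, and called this efficiency. His benchmark is the best bandwidth for a given kernel of order $k$, which gives the rates $n^{-k/(2k+3)}$ and $n^{-k/(2k+1)}$ and a biased limit. This leaves open whether a data-adaptive peak estimator can be efficient in the sense of Hájek and Le Cam, that is, among all estimators.

Under Hölder conditions the optimal rates are known [Tsybakov (1990); Belitser, Ghosal and van Zanten (2012)]. But adaptation costs a logarithmic factor [Klemelä (2005)], and honest confidence intervals cannot adapt [Low (1997)]. For concave curves, Cai, Chen and Zhu (2024) obtain procedures that are optimal at each curve up to constant factors, with rates $n^{-1/5}$ and $n^{-2/5}$ at a quadratic peak. Deng, Han and Sen (2023) give limit distributions for the least squares estimator in that model. Exact constants are available for the value of a function analytic in a prescribed strip [Golubev, Levit and Tsybakov (1996); for adaptation, see Lepski and Levit (1998)]. We know of no exact efficiency bound for a peak under a purely qualitative assumption.

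We obtain such a bound for bell-shaped curves, in the model

$$dY(x)=g(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R,\qquad \varepsilon=\sigma/\sqrt n, \tag{1.1}$$

where $W$ is two-sided Brownian motion and $\sigma$ is known. The class of bell-shaped curves is infinite-dimensional and involves no smoothness constants. It contains the normal, Lorentzian, Voigt, logistic, Gompertz, inverse Gaussian and stable peak shapes.

Under a regular variation condition (Assumption A below), we identify a frequency $\Omega^*$ such that the efficient variances for the location $\theta$ and the size $g(\theta)$ are

$$\frac{\sigma^2\,\Omega^{*3}}{3\pi\,g''(\theta)^2\,n}\qquad\text{and}\qquad\frac{\sigma^2\,\Omega^*}{\pi n}. \tag{1.2}$$

For a Lorentzian peak of half-width $\gamma$, for instance, $\Omega^*\sim(\log n)/(\pi\gamma)$. For bounded bowl-shaped losses, no estimator improves on (1.2) in the local minimax sense, and one estimator attains (1.2) without knowledge of $g$.

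The efficient bandwidth $1/\Omega^*$ oversmooths. At a symmetric peak it discards frequencies at which the signal exceeds the noise by a power of $n$. The resulting bias can be removed at no cost in variance, because all bell-shaped curves compatible with the data have practically the same bias.

The estimator is defined in Section 2 and the main results are stated in Section 3. Section 4 contains auxiliary results and proofs, and Section 5 gives examples and restrictions.

Several tools are borrowed. We rely on the characterization of bell-shaped functions by Kwaśnicki (2020) and Kwaśnicki and Simon (2022). Smoothing the departure from a fitted start is in the spirit of Hjort and Glad (1995), and taking the worst case over a preliminary confidence set is in the spirit of Berger and Boos (1994). The equilibrium problem is of Mhaskar–Rakhmanov–Saff type [Saff and Totik (1997)], and we solve it by superposition as in Buyarov and Rakhmanov (1999). The lower bound uses the standard $\bar\partial$ construction of localized holomorphic functions.

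**2. Bell-shaped curves and a data-adaptive estimator.** Let $\mathscr B$ be the class of smooth integrable functions $f\ge0$, $f\not\equiv0$, which tend to 0 at $\pm\infty$ and for which $f^{(k)}$ changes sign exactly $k$ times for every $k$. Each $f\in\mathscr B$ has a unique maximizer $\theta(f)$. We write

$$\mu(f)=f(\theta(f)),\qquad \kappa(f)=-f''(\theta(f)).$$

The curvature $\kappa(f)$ is positive, and the Fourier transform $F(\xi)=\int e^{-i\xi x}f(x)\,dx$ has no real zeros; see the remarks after Lemma 1. Let $\Psi_f=-\log F$ be the continuous branch on $[0,\infty)$ which is real at 0. Capital letters $F$, $G$, $F_1$, ... denote the transforms of $f$, $g$, $f_1$, ....

Throughout, $\varepsilon\to0$, $L=\log(1/\varepsilon)\ge1$ and $T=e^{\sqrt L}$. The classes

$$\mathscr B_L=\{f\in\mathscr B:\ |\Psi_f(0)|+|\Psi_f(1)|\le\sqrt L\}$$

increase to $\mathscr B$.

We use the sinc kernel with Gaussian multiplier [compare Schmeisser and Stenger (2007)]. With bandwidth $1/\Omega$, the kernel and its Fourier transform are

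$$K_\Omega(x)=\frac{\sin\Omega x}{\pi x}\,e^{-\Omega^2x^2/(4L)},\qquad k_\Omega(\xi)=\sqrt{\frac L\pi}\int_{-1}^1e^{-L(\xi/\Omega-t)^2}dt. \tag{2.1}$$

The functions $K_\Omega$ and $K_\Omega'$ are orthogonal. As $L\to\infty$, uniformly in $\Omega$,

$$\|K_\Omega\|_2^2\sim\Omega/\pi,\qquad\|K'_\Omega\|_2^2\sim\Omega^3/(3\pi). \tag{2.2}$$

The estimator is obtained in four steps.

1. *Splitting.* With an independent Brownian motion $W'$, put $Y_1=Y+\varepsilon LW'$ and $Y_2=Y-\varepsilon L^{-1}W'$. These are independent observations of the curve, with noise levels $\varepsilon_1=\varepsilon(1+L^2)^{1/2}$ and $\varepsilon_2=\varepsilon(1+L^{-2})^{1/2}\sim\varepsilon$.

2. *Pilot.* Let $Z(\xi)=\int(1-e^{-i\xi x})(ix)^{-1}dY_1(x)$ and
$$\mathscr C=\Big\{f\in\mathscr B_L:\ \sup_{0\le\xi\le T}\Big|Z(\xi)-\int_0^\xi F\Big|<\varepsilon L^2\sqrt T\Big\}. \tag{2.3}$$
Choose $\tilde f\in\mathscr C$, with peak parameters $\tilde\theta,\tilde\mu,\tilde\kappa$.

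3. *Bandwidth.* Let $\hat\Omega$ be the smallest positive integer $\Omega$ such that, for all $f\in\mathscr C$,
$$\begin{aligned}\big|\tilde\kappa\,(\theta(f)-\tilde\theta)-K'_\Omega*(f-\tilde f)(\tilde\theta)\big|&\le\varepsilon/L,\\ \big|\mu(f)-\tilde\mu-K_\Omega*(f-\tilde f)(\tilde\theta)\big|&\le\varepsilon/L.\end{aligned} \tag{2.4}$$

4. *Correction.* Put
$$\begin{aligned}\hat\theta&=\tilde\theta+\tilde\kappa^{-1}\int K'_{\hat\Omega}(\tilde\theta-x)\big(dY_2(x)-\tilde f(x)\,dx\big),\\ \hat\mu&=\tilde\mu+\int K_{\hat\Omega}(\tilde\theta-x)\big(dY_2(x)-\tilde f(x)\,dx\big),\end{aligned} \tag{2.5}$$
with standard errors $s_1=\varepsilon_2\|K'_{\hat\Omega}\|_2/\tilde\kappa$ and $s_2=\varepsilon_2\|K_{\hat\Omega}\|_2$.

If $\mathscr C$ is empty or no $\Omega$ satisfies (2.4), we set $\hat\Omega=\infty$ and $\hat\theta=\hat\mu=0$.

For measurability, fix a sequence which is dense in $\mathscr B_L$ for the metric $\|f_1-f_2\|_1+|\theta(f_1)-\theta(f_2)|+|\mu(f_1)-\mu(f_2)|$, and let $\tilde f$ be its first member in $\mathscr C$. Since $\mathscr C$ is open, (2.4) need only be checked along this sequence.

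**3. A local asymptotic minimax theorem.** The first result needs no assumption beyond membership in $\mathscr B_L$. Below, $N=(N_1,N_2)$ is a standard normal vector.

THEOREM 1. *Let the true curve be $f\in\mathscr B_L$. Then $P(f\notin\mathscr C)\le4e^{-L^2/26}$. There is a standard normal vector $N$, independent of $Y_1$, such that on the event $\{f\in\mathscr C,\ \hat\Omega<\infty\}$,*

$$\Big|\Big(\frac{\hat\theta-\theta(f)}{s_1},\ \frac{\hat\mu-\mu(f)}{s_2}\Big)-N\Big|\le\frac CL, \tag{3.1}$$

*where $C$ is an absolute constant.*

Efficiency is established near curves of the following kind.

ASSUMPTION A. Let $g\in\mathscr B$, $\theta=\theta(g)$ and $\Phi(\xi)=\Psi_g(\xi)-i\theta\xi$. There are $\rho>0$ and $\varphi\in[-\pi/2,\pi/2]$ such that, for every $z>0$,

$$\Phi(tz)/|\Phi(t)|\to\psi(z):=e^{i\varphi}z^\rho\qquad\text{as }t\to\infty.$$

Necessarily $\rho\le2$, and $|\varphi|=\pi/2$ occurs only for $\rho=1$ (Lemma 2). Let $A=A(L)$ be the smallest positive root of $|\Phi(A)|=L$. This function is regularly varying in $L$ with index $1/\rho$.

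Define $c_\rho>1$ by $c_\rho\int_0^{\pi/2}\sin^\rho t\,dt=\pi/2$. For $|\varphi|<\pi/2$, define $R$ and $\omega\in(0,R]$ by

$$R=(c_\rho\cos\varphi)^{-1/\rho},\qquad\frac{2c_\rho}\pi\int_1^{R/\omega}\frac{v^\rho\,dv}{\sqrt{v^2-1}}=|\tan\varphi|. \tag{3.2}$$

For $|\varphi|=\pi/2$, put $R=\infty$ and $\omega=2/\pi$. Thus $\omega=c_\rho^{-1/\rho}$ if $\varphi=0$, and $\omega=2/\pi$ for every $\varphi$ if $\rho=1$. The efficient frequency and standard deviations are

$$\Omega^*=\omega A,\qquad\tau_1=\frac{\varepsilon}{\kappa(g)}\Big(\frac{\Omega^{*3}}{3\pi}\Big)^{1/2},\qquad\tau_2=\varepsilon\Big(\frac{\Omega^*}\pi\Big)^{1/2}. \tag{3.3}$$

Let $\ell\ge0$ be a bounded continuous function on $\mathbb R^2$ which is even in each argument and has convex sets $\{\ell\le c\}$. For $\delta>0$ and any, possibly randomized, estimator $(\check\theta,\check\mu)$, put

$$\mathscr U_\delta=\{f\in\mathscr B:\|f-g\|_1\le\varepsilon^\delta\},\qquad \mathscr R_\delta(\check\theta,\check\mu)=\sup_{f\in\mathscr U_\delta}E_f\,\ell\Big(\frac{\check\theta-\theta(f)}{\tau_1},\frac{\check\mu-\mu(f)}{\tau_2}\Big).$$

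The members of $\mathscr U_\delta$ need not satisfy Assumption A.

THEOREM 2. *Let $g$ satisfy Assumption* A.

(i) *Fix $\delta>0$. Uniformly over true curves $f\in\mathscr U_\delta$, with probability tending to 1, we have $\hat\Omega\le(1+o(1))\Omega^*$ and $s_j\le(1+o(1))\tau_j$ for $j=1,2$. Moreover,*

$$\limsup_{\varepsilon\to0}\mathscr R_\delta(\hat\theta,\hat\mu)\le E\ell(N). \tag{3.4}$$

(ii) *With the infimum taken over all estimators,*

$$\lim_{\delta\to0}\ \liminf_{\varepsilon\to0}\ \inf_{(\check\theta,\check\mu)}\mathscr R_\delta(\check\theta,\check\mu)=E\ell(N). \tag{3.5}$$

The proofs are in Section 4. A first consequence is that the usual normal confidence regions are valid without any further allowance for bias.

COROLLARY 1. *Let $0<\alpha<1$. The ellipse*

$$\{(x,y):(x-\hat\theta)^2/s_1^2+(y-\hat\mu)^2/s_2^2\le-2\log\alpha\},$$

*taken to be $\mathbb R^2$ if $\hat\Omega=\infty$, covers $(\theta(f),\mu(f))$ with probability at least $1-\alpha-o(1)$, uniformly over $f\in\mathscr B_L$. The same holds for each of the intervals $\hat\theta\pm z_{\alpha/2}s_1$ and $\hat\mu\pm z_{\alpha/2}s_2$.*

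*Under Assumption* A, *let $c<1$ and let $\delta$ be small enough. Then no interval for the location ($j=1$) or the size ($j=2$) can have, uniformly on $\mathscr U_\delta$, both coverage at least $1-\alpha-o(1)$ and length at most $2cz_{\alpha/2}\tau_j$ with probability tending to 1.*

PROOF. Coverage follows from Theorem 1. For the last claim, apply (3.5) to the midpoint of the interval. Use a loss which depends on the $j$th argument only, and which increases from 0 at $cz_{\alpha/2}$ to 1 at $c'z_{\alpha/2}$, where $c<c'<1$. The midpoint would have risk at most $\alpha+o(1)$, whereas $E\ell(N)>\alpha$. □

The next result shows that choice of bandwidth alone does not give efficiency.

COROLLARY 2. *Let $g$ satisfy Assumption* A *and be symmetric about $\theta$. Let $K\in L^2$ be any kernel, possibly depending on $\varepsilon$ and $g$, whose Fourier transform $k$ satisfies $0\le k\le1$. Then*

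$$E_g\Big(\int K(\theta-x)\,dY(x)-g(\theta)\Big)^2\ge(1-o(1))\,c_\rho^{1/\rho}\,\tau_2^2.$$

*The factor $c_\rho^{1/\rho}$ equals $\pi/2$ for $\rho=1$ and $\sqrt2$ for $\rho=2$.*

PROOF. Here $\Phi$ is real, so $\varphi=0$ and the right side is $(1-o(1))\varepsilon^2A/\pi$. The absolute bias is $\pi^{-1}\int_0^\infty(1-k)e^{-\Phi}$, and the variance is $\varepsilon^2\pi^{-1}\int_0^\infty k^2$. Fix $z<1$. On $[0,zA]$ we have $e^{-\Phi}\ge\varepsilon^{z^\rho+o(1)}$. So a bias of order at most $\varepsilon\sqrt A$ forces $\int_0^{zA}(1-k)\to0$, and then $\int_0^\infty k^2\ge zA-o(1)$. Let $z\to1$. □

**4. Auxiliary results and proofs.** Let $\mathbb H=\{\operatorname{Re}\xi>0\}$. Suppose $H$ is holomorphic on $\mathbb H$ with $\operatorname{Re}H\ge0$. For $r>0$ and $s=|\xi-r|/|\xi+r|$, the inequalities of Carathéodory, Harnack and Pick give

$$|H(\xi)-H(r)|\le\frac{2s}{1-s}\operatorname{Re}H(r),\quad\operatorname{Re}H(\xi)\ge\frac{1-s}{1+s}\operatorname{Re}H(r),\quad r|H'(r)|\le\operatorname{Re}H(r). \tag{4.1}$$

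In particular,

$$|H(\xi)|\le|H(1)|\,(1+|\xi|)^2/\operatorname{Re}\xi, \tag{4.2}$$

and the same holds for $1/H$ if $H\not\equiv0$.

The following result is due to Kwaśnicki (2020) and Kwaśnicki and Simon (2022); see Corollary 1.9 of the latter and Section 2 of the former.

LEMMA 1. *A smooth integrable function $f\not\equiv0$ belongs to $\mathscr B$ if and only if $f=p*q$, where $p$ and $q$ are as follows. The probability measure $p$ has Fourier transform $e^{-\Lambda}$, where*

$$\Lambda(\xi)=a\xi^2+ib\xi+\sum_k\big(\log(1+i\alpha_k\xi)-i\alpha_k\xi\big)$$

*with $a\ge0$, $b$ and $\alpha_k$ real, and $\sum\alpha_k^2<\infty$. The finite measure $q$ consists of a nonnegative atom at 0 and the density $\int e^{-s|x|}m_\pm(ds)$ on $\pm x>0$, where $m_\pm$ are nonnegative measures on $(0,\infty)$.*

The transform of $q$ is

$$Q(\xi)=q(\{0\})+\int\frac{m_+(ds)}{s+i\xi}+\int\frac{m_-(ds)}{s-i\xi}.$$

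Both $\Lambda$ and $Q$ are holomorphic on $\mathbb H$. Using $\log(1+i\alpha\xi)=\int_0^\alpha i\xi(1+iu\xi)^{-1}du$, one checks term by term that

$$\operatorname{Re}(\Lambda(\xi)/\xi)\ge0,\qquad\operatorname{Re}(\xi Q(\xi))>0\qquad\text{on }\mathbb H. \tag{4.3}$$

Hence $\Psi_f=\Lambda-\log Q$ extends holomorphically to $\mathbb H$. Furthermore,

$$r\operatorname{Re}\Lambda'(r)=2ar^2+\sum_k\frac{\alpha_k^2r^2}{1+\alpha_k^2r^2}\quad\text{is nonnegative and nondecreasing in }r>0. \tag{4.4}$$

All derivatives of $f\in\mathscr B$ tend to 0 at $\pm\infty$ and have finitely many sign changes, so they are integrable. Thus $F$ decreases faster than any power on the real line. By (4.2), so does $e^{-\Lambda}$.

The function $f$ is unimodal, so its maximizers form an interval. If $f''$ vanished at a maximizer, then $f''$ would take the values $+,-,0,-,+$ in this order, and $f'''$ would change sign at least five times. Hence the maximizer is unique and $\kappa(f)>0$.

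From now on $g$ satisfies Assumption A. We consider sequences $L\to\infty$ and suppress the index. Put

$$d(f_1,f_2)=\sup_{0\le\xi\le T}\Big|\int_0^\xi(F_1-F_2)\Big|.$$

A sequence $f\in\mathscr B$ is called *admissible* if $|\Psi_f(0)|+|\Psi_f(1)|=O(\sqrt L)$ and $d(f,g)\le e^{-\delta L}$ for some $\delta>0$. The letter $x$ denotes a sequence with $|x-\theta|\le1/A$. We write $\Lambda_x(\xi)=\Lambda(\xi)-ix\xi$, so that $e^{ix\xi}F=Qe^{-\Lambda_x}$. Note that $\log A=O(\log L)$.

The next lemma shows that closeness to $g$ at any polynomial rate determines the exponent of $f$ on the scale $A$, in the whole half-plane.

LEMMA 2. *Let $f$, $f_1$, $f_2$ be admissible.*

(a) *$\log Q(Az)=O(\sqrt L)$ locally uniformly in $z\in\mathbb H$. Also $|Q|\le e^{O(\sqrt L)}$ on the real line and on $\{|\xi|\ge\frac12,\ |\arg\xi|\le\pi/6\}$.*

(b) *If $d(f_1,f_2)\le e^{-\beta L+o(L)}$ with $\beta>0$, then $\sup_{[1,T]}|F_1-F_2|\le e^{-\beta L+o(L)}$.*

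(c) *$\Lambda_x(Az)/L\to\psi(z)$ locally uniformly on $\mathbb H$. Moreover, $|\varphi|+|\rho-1|\pi/2\le\pi/2$.*

PROOF. On the real line $|Q|\le Q(0)=e^{-\Psi_f(0)}$. Therefore $0\le\operatorname{Re}\Lambda(1)\le\operatorname{Re}\Psi_f(1)-\Psi_f(0)$. Since $|\arg Q(1)|<\pi/2$, both $\Lambda(1)$ and $\log Q(1)$ are $O(\sqrt L)$. Part (a) follows from (4.2), applied to $\xi Q$ and its reciprocal.

For (b), let $1\le t\le T$. By (4.2), $|\Lambda|\le C\sqrt L\,t^2$ on $|\xi-t|\le t/2$. Hence $|\Lambda'|\le C\sqrt L\,t$ on $|\xi-t|\le t/4$. As $\operatorname{Re}\Lambda(t)\ge0$, we get $|F|\le e^{O(\sqrt L)}$ on $|\xi-t|\le1/(4Lt)$. Cauchy's estimate gives $\sup_{[1,T]}|F^{(m)}|\le e^{O(\sqrt L)}$ for each fixed $m$. The Landau–Kolmogorov inequality, applied to the primitive of $F_1-F_2$, now yields

$$\sup_{[1,T]}|F_1-F_2|\le e^{-\beta Lm/(m+1)+o(L)}.$$

Since $m$ is arbitrary, (b) follows.

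For (c), first take $f=g$. By Assumption A and (a), the convergence holds for real $z>0$. The functions $\Lambda_x(Az)/(Lz)$ have nonnegative real part, so they are locally bounded by (4.2), and Vitali's theorem applies. Their limit $e^{i\varphi}z^{\rho-1}$ has nonnegative real part on $\mathbb H$, which gives the stated inequality.

For general $f$, choose $z_1>0$ with $z_1^\rho<\delta/2$. On $[1,z_1A]$ we have $|G|\ge e^{-\delta L/2}$ for large $L$, because $\operatorname{Re}\Lambda$ is monotone. By (b), $F/G=1+o(1)$ uniformly on this interval. Thus $\Psi_f-\Psi_g$ varies by $o(1)$ there, and it is $O(\sqrt L)$ at 1. So (c) holds for $0<z\le z_1$, and Vitali's theorem applies again. □

We now solve the equilibrium problem. Let $h(z)=(2/\pi)\operatorname{Re}\arcsin(1/z)$ be the harmonic measure of the slit $(0,1]$ in $\mathbb H$, with $h=1$ on the slit. Put

$$U(z)=\begin{cases}\displaystyle\int_0^Rh(z/u)\,d(u/R)^\rho,&|\varphi|<\pi/2,\\[2mm]1-(2/\pi)|\arg z|,&|\varphi|=\pi/2,\end{cases}\qquad S=1-U-\operatorname{Re}\psi.$$

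Let $\Sigma=\{t\in(0,\infty):t\le R\}$.

LEMMA 3. (a) *$U$ is continuous and superharmonic on $\mathbb H$, and harmonic off $\Sigma$. It satisfies $0\le U\le1-(2/\pi)|\arg z|$, and $|\nabla U|\le C/|z|$ off the real axis.*

(b) *$S=0$ on $\Sigma$, and $S<0$ on $(R,\infty)$.*

(c) *Locally uniformly in $t>0$, as $y\to0$,*

$$S(t+iy)=S(t)+\nu(t)|y|+\rho t^{\rho-1}y\sin\varphi+o(|y|),$$

*where $\nu$ is continuous. For $t<\omega$ we have $\nu(t)>\rho t^{\rho-1}|\sin\varphi|$. For $t>\omega$ and $\varphi\ne0$, the reverse strict inequality holds.*

PROOF. For $|\varphi|=\pi/2$ we have $\rho=1$, and all claims are immediate with $\nu(t)=2/(\pi t)$.

Let $|\varphi|<\pi/2$. The function $h$ is continuous and superharmonic, and $0\le h\le1-(2/\pi)|\arg z|$ by the maximum principle. These properties pass to the average $U$. In the first quadrant $U=\operatorname{Re}V$, where

$$V'(z)=-\frac2\pi\int_0^R\frac{u}{z\sqrt{z^2-u^2}}\,d(u/R)^\rho.$$

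Since $|z^2-u^2|\ge u\,\big||z|-u\big|$, we have $|V'(z)|\le C/|z|$. By uniform integrability, $V'$ extends continuously to the positive axis. Also $U(\bar z)=U(z)$. This proves (a) and the expansion in (c), with $\nu=\operatorname{Im}V'$. Explicitly, $\nu=0$ on $[R,\infty)$, and for $t<R$,

$$\nu(t)=\rho t^{\rho-1}\cos\varphi\;\frac{2c_\rho}\pi\int_1^{R/t}\frac{v^\rho\,dv}{\sqrt{v^2-1}}.$$

The last integral decreases from $\infty$ to 0 on $(0,R)$. So the inequalities in (c) follow from (3.2).

Finally, $1-U(t)$ is the integral of $1-h(t/u)$ with respect to $d(u/R)^\rho$ over $(0,t\wedge R)$. By partial integration, the same integral over $(0,t)$ equals

$$\frac2\pi\int_0^t\frac{(u/R)^\rho\,du}{\sqrt{t^2-u^2}}=t^\rho\cos\varphi.$$

This gives (b). □

Very high frequencies are handled separately. For $r_0>0$, put $z_0=r_0$ if $|\varphi|<\pi/2$, and $z_0=r_0e^{\mp i\pi/6}$ if $\varphi=\pm\pi/2$.

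LEMMA 4. *Let $r_0$ be large enough and let $f$ be admissible. Let $B$ be entire, with $|B(\xi)|\le2|\xi|^3$ on $\{|\xi|\ge r_0A,\ |\arg\xi|\le\pi/6\}$. Then, for large $L$,*

$$\Big|\int_{Az_0}^{+\infty}B(\xi)e^{ix\xi}F(\xi)\,d\xi\Big|\le e^{-2L},$$

*where the path lies in $\mathbb H$ and ends along the real axis.*

PROOF. By Lemma 2(a), it suffices to find a path in the sector along which $\int|\xi|^3e^{-\operatorname{Re}\Lambda_x}|d\xi|\le e^{-3L+o(L)}$.

By (4.4), if $r_1>1$ and $\operatorname{Re}\Lambda(r_1)-\operatorname{Re}\Lambda(1)\ge5\log r_1$, then $r\operatorname{Re}\Lambda'(r)\ge5$ for $r\ge r_1$. In that case

$$\int_{r_1}^\infty r^3e^{-\operatorname{Re}\Lambda(r)}dr\le r_1^4\,e^{-\operatorname{Re}\Lambda(r_1)}. \tag{4.5}$$

For $|\varphi|<\pi/2$, take $r_0^\rho\cos\varphi>3$, and use (4.5) with $r_1=r_0A$ together with Lemma 2(c).

Now let $\varphi=\pi/2$; the case $\varphi=-\pi/2$ is symmetric. Put $H(\xi)=\Lambda_x(\xi)/\xi$. Let $r_1$ be the first $r\ge A$ with $\operatorname{Im}H(r)\le\operatorname{Re}H(r)$. Lemma 2(c) shows that $r_1/A\to\infty$. For $A\le r\le r_1$, the last inequality in (4.1) gives

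$$\frac{d\log|\Lambda_x(r)|}{d\log r}\ge1-\frac1{\sqrt2},\qquad\text{hence}\qquad|\Lambda_x(r)|\ge\frac L2\Big(\frac rA\Big)^{1/4}.$$

For the same $r$ and $0\le\beta\le\pi/6$, the other two inequalities in (4.1) give

$$\operatorname{Re}\Lambda_x(re^{-i\beta})\ge r\big(\tfrac12\operatorname{Re}H(r)+\tfrac14\sin\beta\,\operatorname{Im}H(r)\big). \tag{4.6}$$

Follow the ray $\arg\xi=-\pi/6$ from radius $r_0A$ to radius $r_1$, then the arc to the point $r_1$, and then the real axis. On the ray and on the arc, (4.6) gives

$$\operatorname{Re}\Lambda_x(\xi)\ge\tfrac18|\Lambda_x(|\xi|)|\ge\tfrac1{16}L(|\xi|/A)^{1/4}.$$

On the real axis (4.5) applies, since $\operatorname{Re}\Lambda(r_1)=|\Lambda_x(r_1)|/\sqrt2$. For large $r_0$ this gives the required bound.

If $r_1=\infty$, use arcs of radius $r\to\infty$. Their contributions vanish, by (4.6) and the rapid decrease of $e^{-\Lambda}$ on the real line. □

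The following lemma is the central step. Near the peak, the difference of two statistically indistinguishable bell-shaped curves has essentially no frequencies above $\Omega^*$.

LEMMA 5. *Let $f_1$, $f_2$ be admissible with $d(f_1,f_2)\le e^{-L+o(L)}$, and put $u=f_1-f_2$. Let $\Omega/A\to w>\omega$. Then there is $c>0$ such that, for $j=0,\dots,3$ and large $L$,*

$$|u^{(j)}(x)-(K_\Omega*u)^{(j)}(x)|\le e^{-(1+c)L},\qquad|u^{(j)}(x)|\le e^{-L+o(L)}. \tag{4.7}$$

PROOF. Put $D(\xi)=e^{ix\xi}(F_1-F_2)(\xi)$. We first show that, locally uniformly on $\mathbb H$,

$$|D(Az)|\le\exp\{L(-1+S(z)+o(1))\}. \tag{4.8}$$

Consider the subharmonic function $v(z)=L^{-1}\log|1-F_2(Az)/F_1(Az)|$. By Lemma 2(a) and (c), $v\le o(1)$ locally uniformly on $\mathbb H$. By Lemmas 2(b) and 3(b),

$$v\le\operatorname{Re}\psi-1+o(1)=-U+o(1)$$

locally uniformly on $\Sigma$.

Apply the maximum principle to $v+U$ on $\{\eta<|z|<1/\eta,\ |\arg z|<\pi/2-\eta\}\setminus\Sigma$. On the radial sides $U\le2\eta/\pi$, and on the arcs $U\le1$. Therefore

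$$v+U\le o(1)+2\eta/\pi+\sqrt{2\eta}\,\operatorname{Re}(z^{1/2}+z^{-1/2}).$$

Since $\eta$ is arbitrary, $v\le-U+o(1)$ locally uniformly. Multiplying $e^{Lv}$ by $|e^{ixAz}F_1(Az)|=e^{-L\operatorname{Re}\psi(z)+o(L)}$ proves (4.8).

By Fourier inversion,

$$u^{(j)}(x)-(K_\Omega*u)^{(j)}(x)=\frac1\pi\operatorname{Re}\int_0^\infty(i\xi)^j(1-k_\Omega(\xi))D(\xi)\,d\xi. \tag{4.9}$$

For $\xi=\Omega(t+iy)$ with $t\ge0$, (2.1) gives

$$|1-k_\Omega(\xi)|\le e^{Ly^2-L(1-t)_+^2},\qquad|k_\Omega(\xi)|\le e^{Ly^2-L(t-1)_+^2}. \tag{4.10}$$

Fix $t_1\in(\omega,w)$. Take $r_0\ge4w$ as in Lemma 4, with $r_0>R$ if $R<\infty$. We split the integral (4.9) into three parts.

*From $0$ to $At_1$.* Here $1-k_\Omega$ and its derivative are at most $e^{-cL}$ in absolute value. Integration by parts against the primitive of $F_1-F_2$ bounds this part by $e^{-(1+c)L+o(L)}$.

*From $At_1$ to $Az_0$.* We work in the variable $z=\xi/A$. By (4.8), it suffices to find a path from $t_1$ to $z_0$ on which $S(z)+L^{-1}\log|1-k_\Omega(Az)|\le-c$.

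If $\varphi=0$, then $t_1>\omega=R$, and the real segment will do by Lemma 3(b).

If $\varphi\ne0$, Lemma 3(b) and (c) give $S(t+iy)\le S(t)-c_1|y|\le-c_1|y|$ for $t_1\le t\le\operatorname{Re}z_0$ and all small $y$ whose sign is opposite to that of $\varphi$. Fix such a $y_0$, sufficiently small. Go vertically from $t_1$ to $t_1+iy_0$, horizontally to $\operatorname{Re}z_0+iy_0$, and vertically to $z_0$. By (4.10), the exponent is at most

$$y_0^2/w^2-(1-t_1/w)^2+o(1)\qquad\text{and}\qquad-c_1|y_0|+y_0^2/w^2+o(1)$$

on the first and second segments, respectively. Both bounds are negative.

On the third segment $|1-k_\Omega|\le2$, and $S$ is negative. For $|\varphi|<\pi/2$ this is because $S(r_0)<0$. For $|\varphi|=\pi/2$ it is because $S(z)=(2/\pi)|\arg z|-|\operatorname{Im}z|$ there, and $\operatorname{Re}z_0>2/\pi$.

*From $Az_0$ to $+\infty$.* By (4.10), $|1-k_\Omega|\le2$ in the sector of Lemma 4. That lemma, applied to $f_1$ and $f_2$ separately, bounds this part by $2e^{-2L}$.

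This proves the first claim in (4.7). For the second, write

$$(K_\Omega*u)^{(j)}(x)=\frac1\pi\operatorname{Re}\int_0^\infty(i\xi)^jk_\Omega(\xi)D(\xi)\,d\xi.$$

The part over $[0,T]$ is at most $e^{-L+o(L)}$, by integration by parts. The rest is negligible by (4.10). □

Conversely, every frequency band below $\Omega^*$ can be excited by perturbing the factor $q$.

LEMMA 6. *Write $g=p*q$ as in Lemma 1. Let $I\subset(0,\omega)$ be a compact interval and $\chi$ a continuous complex function on $I$. There is a real function*

$$v(y)=\int_0^\infty\gamma_\pm(s)e^{-s|y|}ds\quad(\pm y>0),\qquad|\gamma_\pm(s)|\le e^{o(L)}\,s(1+s)^{-4}, \tag{4.11}$$

*such that, uniformly in $\xi>0$ and for some $c>0$,*

$$\int e^{-i\xi(y-\theta)}(p*v)(y)\,dy=e^{-L}\Big(b(\xi/A)+O\big(e^{-cL}(1+\xi)^{-6}\big)\Big). \tag{4.12}$$

*The functions $b=b_L$ are uniformly bounded, are supported in a fixed compact set, and converge to $\chi1_I$ almost everywhere.*

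PROOF. By Lemma 3(b) and (c), there is $r>0$ with $r<\min I$ such that $S(z)\ge2(\operatorname{Im}z)^2$ whenever $t\in I$ and $|z-t|\le r$. For such $t$ and $z$,

$$-S(z)-\operatorname{Re}(z-t)^2\le-|z-t|^2. \tag{4.13}$$

Let $\zeta$ be a smooth cutoff which equals 1 on $|z|\le r/2$ and is supported in $|z|<r$. With $\Lambda$ the exponent of $p$, put

$$J(z)=e^{-L+\Lambda_\theta(Az)}\sqrt{\frac L\pi}\int_I\chi(t)\,\zeta(z-t)\,e^{-L(z-t)^2}dt.$$

This function is supported in a fixed compact subset of $\mathbb H$. Lemma 2(c) and (4.13) give

$$|J|\,e^{LU}\le e^{o(L)},\qquad|\bar\partial J|\,e^{LU}\le e^{-r^2L/4+o(L)}.$$

We use Theorem 4.4.2 of Hörmander (1990). It states that, for subharmonic $\phi$ on a plane domain, the equation $\bar\partial J_0=\bar\partial J$ has a solution with

$$\int|J_0|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\bar\partial J|^2e^{-\phi}.$$

Take $\phi=-2LU$ on $\mathbb H$. On the disc about $z$ of radius $s=\operatorname{Re}z/L$, the Cauchy–Pompeiu formula gives

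$$|J_0(z)|\le C\big(s^{-1}\|J_0\|_{L^2(\text{disc})}+s\sup\nolimits_{\text{disc}}|\bar\partial J|\big).$$

By Lemma 3(a), $LU$ varies by $O(1)$ on this disc. Hence, for large $L$,

$$|J_0(z)|\le e^{-r^2L/5}\,e^{-LU(z)}\,(1+|z|)^2/\operatorname{Re}z\qquad\text{on }\mathbb H. \tag{4.14}$$

The function $J-J_0$ is holomorphic on $\mathbb H$. Define

$$M(\xi)=(J-J_0)\Big(\frac\xi A+\frac1{L^2}\Big)\,\frac{\xi}{1+\xi}\,\Big(1+\frac\xi{AL}\Big)^{-8}.$$

Then $M$ is holomorphic near the closed half-plane, where $|M(\xi)|\le e^{o(L)}|\xi|(1+|\xi|)^{-4}$. By the Schwarz formula,

$$M(\xi)=\int_{\mathbb R}\frac{\gamma(s)}{s+i\xi}\,ds,\qquad\gamma(s)=-\frac1\pi\operatorname{Im}M(is).$$

So on $\xi>0$, $M$ is the Fourier transform of the function (4.11) with $\gamma_\pm(s)=\pm\gamma(\pm s)$. The left side of (4.12) is therefore $e^{-\Lambda_\theta(\xi)}M(\xi)$.

Let $e^{-L}b(\xi/A)$ be the contribution of $J$ to this product. On compact subsets of $(0,\infty)$, Lemma 2(c) gives $\Lambda_\theta(A(t+L^{-2}))-\Lambda_\theta(At)=O(1/L)$. The Gaussian factor in $J$ is an approximate identity, so $b$ has the stated properties.

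For the contribution of $J_0$, we use that

$$\operatorname{Re}\Lambda(At)+LU(t+L^{-2})\ge L-o(L)\qquad\text{uniformly in }t>0. \tag{4.15}$$

This is trivial for $|\varphi|=\pi/2$. Otherwise it holds on bounded intervals by Lemma 3(b), because the monotone functions $\operatorname{Re}\Lambda(At)/L$ converge uniformly there to $t^\rho\cos\varphi$. For large $t$, the first term in (4.15) alone exceeds $L$. Now (4.14) and (4.15) give the error term in (4.12). □

PROOF OF THEOREM 1. The real and imaginary parts of $Z(\xi)-\int_0^\xi F$ are each $\varepsilon_1\sqrt\pi$ times a standard Brownian motion in $\xi$. The maximal inequality gives

$$P(f\notin\mathscr C)\le4\exp\{-L^4/(4\pi(1+L^2))\}\le4e^{-L^2/26}.$$

Write $dY_2=f\,dx+\varepsilon_2\,dW_2$. On $\{\hat\Omega<\infty\}$, let $N_1$ and $N_2$ be the integrals of $K'_{\hat\Omega}(\tilde\theta-\cdot)$ and $K_{\hat\Omega}(\tilde\theta-\cdot)$ with respect to $W_2$, divided by the $L^2$ norms of these kernels. Elsewhere use $K_1'$ and $K_1$ in their place. The two kernels are orthogonal and depend on $Y_1$ only. So $N$ is standard normal and independent of $Y_1$.

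If $f\in\mathscr C$ and $\hat\Omega<\infty$, then (2.4) and (2.5) give

$$|\hat\theta-\theta(f)-s_1N_1|\le\frac{\varepsilon}{L\tilde\kappa},\qquad|\hat\mu-\mu(f)-s_2N_2|\le\frac\varepsilon L.$$

The norms in (2.2) are bounded below for $\Omega\ge1$, so (3.1) follows. □

PROOF OF THEOREM 2(i). We may assume $\delta<1$. For $f\in\mathscr U_\delta$ we have $|F-G|\le\varepsilon^\delta$. Hence $\mathscr U_\delta\subset\mathscr B_L$ for small $\varepsilon$, and the event $\{f\in\mathscr C\}$ has probability tending to 1 uniformly. On this event, any $f_1,f_2\in\mathscr C$ satisfy

$$f_i\in\mathscr B_L,\qquad d(f_i,g)\le\varepsilon^{\delta/2},\qquad d(f_1,f_2)\le2\varepsilon L^2\sqrt T=e^{-L+o(L)}. \tag{4.16}$$

Fix $w>\omega$ and let $\Omega=\lceil wA\rceil$. We show that, along every sequence of pairs satisfying (4.16), we have $\kappa(f_2)\to\kappa(g)$, and (2.4) eventually holds with $f=f_1$ and $\tilde f=f_2$. These statements are then uniform over all such pairs.

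Let $I_0=[\theta-1/A,\theta+1/A]$. Apply Lemma 5 to the pair $(f_i,g)$, with $\delta L/2$ in place of $L$. It gives

$$f_i^{(j)}-g^{(j)}=O(\varepsilon^{\delta/3})\quad\text{uniformly on }I_0,\qquad j\le3.$$

Since $g''(\theta)<0$, the derivative $f_i'$ changes sign in $I_0$. By unimodality, $\theta_i=\theta(f_i)\in I_0$. Also $f_i''\to g''(\theta)$ uniformly on $I_0$, and $f_i'''$ is bounded there.

Next apply Lemma 5 to $u=f_1-f_2$. On $I_0$, the functions $u$, $u'$ and $u''$ are at most $\varepsilon^{1-o(1)}$ in absolute value. Since $f_1'(\theta_2)=u'(\theta_2)$, the same bound holds for $|\theta_1-\theta_2|$. Taylor expansion gives

$$\kappa(f_2)(\theta_1-\theta_2)=u'(\theta_2)+O(\varepsilon^{2-o(1)}),\qquad\mu(f_1)-\mu(f_2)=u(\theta_2)+O(\varepsilon^{2-o(1)}).$$

By the first part of (4.7) at $x=\theta_2$, both left sides of (2.4) are $O(\varepsilon^{1+c})$ for some $c>0$. So (2.4) eventually holds.

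Thus $\hat\Omega\le\lceil wA\rceil$ on $\{f\in\mathscr C\}$ for small $\varepsilon$. Since $w>\omega$ is arbitrary, (2.2) gives the bounds on $\hat\Omega$ and $s_j$. The loss $\ell$ is nondecreasing in the absolute value of each argument. Hence (3.4) follows from (3.1) and dominated convergence. □

PROOF OF THEOREM 2(ii). In view of (i), only the lower bound is needed. Fix $\delta<1/2$ and a nondegenerate compact interval $I\subset(0,\omega)$. Put $L'=(1-2\delta)L$ and $A'=A(L')\sim(1-2\delta)^{1/\rho}A$.

Apply Lemma 6, with $L'$ in place of $L$, to $\chi_1(t)=-it$ and $\chi_2(t)=1$. Call the resulting functions $v_1$ and $v_2$, and put

$$u_j=\varepsilon^{2\delta}\Big(\frac{\pi}{A'\int_I|\chi_j|^2}\Big)^{1/2}\,p*v_j,\qquad j=1,2.$$

Note that $\varepsilon^{2\delta}e^{-L'}=\varepsilon$. By (4.12) and Plancherel's theorem, the Gram matrix of $(u_1/\varepsilon,u_2/\varepsilon)$ in $L^2$ tends to the identity. By (4.12) and Fourier inversion,

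$$\begin{aligned}u_1'(\theta)&\sim a_1\kappa(g)\tau_1,&\qquad u_1(\theta)&=o(\tau_2),\\u_2'(\theta)&=o(\tau_1),&u_2(\theta)&\sim a_2\tau_2,\end{aligned} \tag{4.17}$$

where

$$a_1^2=(1-2\delta)^{3/\rho}\,\frac3{\omega^3}\int_It^2dt,\qquad a_2^2=(1-2\delta)^{1/\rho}\,\frac{|I|}\omega.$$

Also $\|u_j^{(m)}\|_\infty\le\varepsilon^{1-o(1)}$ for $m\le3$.

Let $q_1(y)=\int_0^\infty s(1+s)^{-4}e^{-s|y|}ds$, which is integrable. For $t\in\mathbb R^2$, define

$$f_t=g+\varepsilon^{3\delta/2}\,p*q_1+t_1u_1+t_2u_2.$$

By (4.11), for fixed $t$ and small $\varepsilon$, the mixing density of $\varepsilon^{3\delta/2}q_1$ dominates the mixing densities contributed by $t_1u_1+t_2u_2$. The function $f_t$ is smooth, because $e^{-\Lambda}$ decreases rapidly. Hence $f_t\in\mathscr B$ by Lemma 1. Moreover $\|f_t-g\|_1\le2\varepsilon^{3\delta/2}\|q_1\|_1$, so $f_t\in\mathscr U_\delta$ for small $\varepsilon$.

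The function $f_t-g$ and its first three derivatives are uniformly $O(\varepsilon^{3\delta/2})$. Therefore $\theta(f_0)=\theta+O(\varepsilon^{3\delta/2})$ and $\kappa(f_0)\to\kappa(g)$. Replacing $\theta$ by $\theta(f_0)$ changes $u_j(\theta)$ and $u_j'(\theta)$ by $o(\varepsilon)$. Taylor expansion at $\theta(f_0)$ and (4.17) give

$$\Big(\frac{\theta(f_t)-\theta(f_0)}{\tau_1},\ \frac{\mu(f_t)-\mu(f_0)}{\tau_2}\Big)\to(a_1t_1,\ a_2t_2).$$

The experiments indexed by $f_t$ are Gaussian shifts whose information matrix tends to the identity. The Hájek–Le Cam minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] says that, for such experiments and such a parameter, every estimator has asymptotic maximum risk at least $E\ell(a_1N_1,a_2N_2)$. Thus

$$\liminf_{\varepsilon\to0}\ \inf_{(\check\theta,\check\mu)}\mathscr R_\delta(\check\theta,\check\mu)\ge E\ell(a_1N_1,a_2N_2).$$

Let $I$ increase to $(0,\omega)$ and then let $\delta\to0$. Since $a_1,a_2\to1$, this proves (3.5). □

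**5. Efficient bandwidths for some peak shapes.** The curves in Table 1 are bell-shaped [Kwaśnicki (2020); Kwaśnicki and Simon (2022)]. Assumption A can be read off from their Fourier transforms. The efficient variances are obtained by inserting the last column into (1.2).

TABLE 1
*Efficient frequency for fixed $\sigma$ and $n\to\infty$, up to a factor $1+o(1)$.*

| Curve | $\rho$ | $\lvert\varphi\rvert$ | $\Omega^*$ |
|---|---|---|---|
| $(\gamma^2+x^2)^{-\nu}$, $\nu>1/2$ (Lorentzian for $\nu=1$) | 1 | 0 | $(\log n)/(\pi\gamma)$ |
| $(\cosh x)^{-\nu}$, $\nu>0$ (logistic for $\nu=2$) | 1 | 0 | $2(\log n)/\pi^2$ |
| Inverse Gaussian on $(0,\infty)$ with mode $\theta$ | 1 | $\pi/2$ | $(\log n)/(\pi\theta)$ |
| Gompertz velocity $\exp(-x-e^{-x})$ | 1 | $\pi/2$ | $(\log n)/(\pi\log\log n)$ |
| Normal, or Voigt, with Gaussian variance $s^2$ | 2 | 0 | $(\frac12\log n)^{1/2}/s$ |
| Symmetric stable, $G(\xi)=e^{-\lvert\xi\rvert^\rho}$ | $\rho$ | 0 | $((\log n)/(2c_\rho))^{1/\rho}$ |

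At a Lorentzian peak, the efficient variance for the size is $\sigma^2\log n/(\pi^2\gamma n)$. The minimax variance for functions known to be analytic in a strip of half-width $\gamma$ is $\sigma^2\log n/(2\pi\gamma n)$. In this local sense, the qualitative assumption is worth more than exact knowledge of the strip. At a normal peak, the efficient standard deviations exceed the order $n^{-1/2}$ only by the factors $(\log n)^{3/4}$ for the location and $(\log n)^{1/4}$ for the size.

The results have the following restrictions. The constants refer to observation on the whole line with baseline zero, and we make no claim about the constants for a fixed bounded design interval. Efficiency is proved only under Assumption A. It is a local minimax property, so smaller variances at an individual curve are not excluded. Finally, steps 2 and 3 involve optimization over an infinite-dimensional class. They show that the bound is attainable, but we do not provide a fast algorithm.

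## REFERENCES

BELITSER, E., GHOSAL, S. and VAN ZANTEN, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* **40** 2850–2876.

BERGER, R. L. and BOOS, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

BUYAROV, V. S. and RAKHMANOV, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.* **190** 791–802.

CAI, T. T., CHEN, R. and ZHU, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. *Ann. Statist.* **52** 392–411.

DENG, H., HAN, Q. and SEN, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* **118** 2721–2735.

GOLUBEV, G. K., LEVIT, B. Y. and TSYBAKOV, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* **2** 167–181.

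HJORT, N. L. and GLAD, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23** 882–904.

HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.

KLEMELÄ, J. (2005). Adaptive estimation of the mode of a multivariate density. *J. Nonparametr. Statist.* **17** 83–105.

KWAŚNICKI, M. (2020). A new class of bell-shaped functions. *Trans. Amer. Math. Soc.* **373** 2255–2280. arXiv:1710.11023.

KWAŚNICKI, M. and SIMON, T. (2022). Characterisation of the class of bell-shaped functions. *Math. Z.* **301** 2659–2683. arXiv:1910.07752.

LEPSKI, O. V. and LEVIT, B. Y. (1998). Adaptive minimax estimation of infinitely differentiable functions. *Math. Methods Statist.* **7** 123–156.

LOW, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

MÜLLER, H.-G. (1989). Adaptive nonparametric peak estimation. *Ann. Statist.* **17** 1053–1069.

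SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

SCHMEISSER, G. and STENGER, F. (2007). Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.* **6** 199–221.

TSYBAKOV, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission* **26** 31–37.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
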